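# Optimal Rates for Minimum-Norm Fixed Points of Pseudocontractive Mappings under Error Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $K$ be a closed convex subset of an infinite-dimensional real Hilbert space. Let $T:K\to K$ be pseudocontractive with Lipschitz constant $L\ge1$, and let its minimum-norm fixed point satisfy $\|x^*\|\le R$. Suppose that $d(x,F(T))\le\omega(\|x-Tx\|)$ whenever $\|x-x^*\|\le R$, where $\omega$ is a concave modulus with $\omega((L+1)R/4)\ge R$. We prove that the least worst-case error with which $x^*$ can be found from $n$ evaluations of $T$ is, up to absolute constants, $\min\{R,\sqrt{R\,\omega(LR/n)}\}$. For nonexpansive $T$ and $\omega(r)=\kappa r$ with $\kappa\ge2$, this error is asymptotic to $R\sqrt{(2\kappa-1)/n}$. For nonexpansive retractions, where one evaluation already returns a fixed point, it is exactly $R/\sqrt{n+1}$. The lower bounds hold for all adaptive and randomized methods.

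## 1. Introduction

Throughout, $H$ is an infinite-dimensional real Hilbert space, $K\subset H$ is nonempty, closed and convex, and $P_K$ is the metric projection onto $K$. A mapping $T:K\to K$ is *pseudocontractive* if $I-T$ is monotone, that is,

$$\langle Tx-Ty,x-y\rangle\le\|x-y\|^2,\quad\forall x,y\in K. \tag{1.1}$$

Every nonexpansive mapping has this property. We call $T$ a *retraction* if $T^2=T$. The fixed point set $F(T)$ of a continuous pseudocontractive self-mapping is closed and convex (see [1, Lemma 2.4]). When it is nonempty, we write $x^*=P_{F(T)}(0)$ for the *minimum-norm fixed point*.

For nonexpansive $T$ and $0\in K$, the classical methods of Browder [2] and Halpern [3] converge to $x^*$. Yang et al. [4] removed the condition $0\in K$ by inserting a projection. Zegeye, Shahzad and Alghamdi then treated pseudocontractive mappings.

**Theorem ZSA** (see [1, Theorem 3.6]). *Let $T:K\to K$ be Lipschitz and pseudocontractive, with $F(T)\ne\emptyset$. For suitable sequences $\{\lambda_n\}$, $\{\theta_n\}$, $\{t_n\}$ and every $x_1\in K$, the iteration*

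$$x_{n+1}=(1-\lambda_n)x_n+\lambda_nTx_n-\lambda_n\theta_n\big(x_n-P_K[(1-t_n)x_n]\big) \tag{1.2}$$

*converges strongly to $x^*$.*

This theorem gives no rate. Sharp rates have since been found for the residual $\|x-Tx\|$. After an $O(1/n)$ estimate of Sabach and Shtern [5], Lieder [6] proved the upper bound and Park and Ryu [7] the lower bound in the following result.

**Theorem LPR** (see [6, 7]). *Let $T:H\to H$ be nonexpansive, with $F(T)\neq\emptyset$. If $x_0=0$ and $x_n=\frac{n}{n+1}Tx_{n-1}$, then $\|x_n-Tx_n\|\le2\|x^*\|/(n+1)$. No deterministic method using $n$ evaluations has a better worst-case guarantee.*

For further residual bounds, including bounds for Lipschitz monotone mappings, see [8–11]. A small residual does not by itself locate a fixed point. The usual remedy is to assume an *error bound*

$$d(x,F(T))\le\omega(\|x-Tx\|). \tag{1.3}$$

Averaged iterations of a nonexpansive mapping then reach *some* fixed point at a geometric rate if $\omega$ is linear [12], and at a polynomial rate if $\omega$ is a power [13]. Rates for selecting a particular solution are known when the problem comes from convex minimization (see, e.g., [14]).

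*How fast can any scheme converge to the minimum-norm fixed point under (1.3)? In particular, does a linear error bound allow geometric convergence to $x^*$?*

We answer the first question up to absolute constants for all concave moduli satisfying the normalization in the abstract (Theorem 3.6). The answer to the second is negative. For every method there is a single nonexpansive retraction, satisfying (1.3) with $\omega(r)=r$, on which the relative error is at least $(1-\epsilon)/\sqrt{n+1}$ for all $n$ simultaneously, with probability at least $1-\epsilon$ (Theorem 3.2). We also find the exact optimal error for nonexpansive retractions (Theorem 3.3). For nonexpansive mappings with $\omega(r)=\kappa r$, we find the exact asymptotic constant if $\kappa\ge2$, or if $\kappa>1/2$ and $0\in K$ (Theorem 3.4).

Several ingredients are classical. Our fixed point sets are modelled on the maxima of affine functions used by Nemirovsky and Yudin [15]. Hiding directions from a randomized method by near orthogonality is also a known technique (see [15, 16]). The upper bounds use Halpern's iteration and Korpelevich's extragradient step [17] with Tikhonov regularization (compare [11]).

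The main new ingredient is Proposition 3.1. The classical oracle returns one most violated constraint and is discontinuous. We replace it by a nonexpansive mapping, defined through a nonsymmetric complementarity problem, which still discloses only one constraint per evaluation. Its error bound does not depend on the number of constraints.

## 2. Preliminaries

A *method* knows $K$ and has access to $T$ only through evaluations. After receiving $Tz_1,\dots,Tz_n$, where $n\ge0$, it produces an estimate $x_n\in H$ and the next query $z_{n+1}\in K$. These may be arbitrary measurable functions of the previous answers and of a random seed. All other operations, including $P_K$, are free. For a class $\mathcal C$ of pairs $(K,T)$, put

$$\mathcal E_n(\mathcal C)=\inf_{\text{methods}}\ \sup_{(K,T)\in\mathcal C}\mathbb E\|x_n-x^*\|. \tag{2.1}$$

All our upper bounds are proved with deterministic methods, and all our lower bounds with $K=H$.

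A *modulus* is a nondecreasing concave function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0)=0$. It satisfies $\omega(sr)\le s\,\omega(r)$ for $s\ge1$. For $L\ge1$ and $R>0$, let $\mathcal P(L,\omega,R)$ consist of the pairs $(K,T)$ such that

- $T:K\to K$ is $L$-Lipschitz and pseudocontractive;
- $F(T)\ne\emptyset$ and $\|x^*\|\le R$;
- (1.3) holds for all $x\in K$ with $\|x-x^*\|\le R$.

Four lemmas will be needed.

**Lemma 2.1** (see [18]). *For $x\in H$ and $y\in K$, we have $y=P_Kx$ if and only if $\langle y-x,z-y\rangle\ge0$ for all $z\in K$.*

Applied to $F(T)$, this gives $\langle x^*,x^*-P_{F(T)}x\rangle\le0$, and hence

$$\langle x^*,x^*-x\rangle\le\|x^*\|\,d(x,F(T)),\quad\forall x\in H. \tag{2.2}$$

**Lemma 2.2.** *Let $C$ be a nonempty closed convex subset of a Hilbert space, and let $B$ be Lipschitz and strongly monotone on $C$. There is exactly one $y\in C$ such that $\langle By,z-y\rangle\ge0$ for all $z\in C$.*

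This standard fact holds because $P_C(I-sB)$ is a contraction for small $s>0$.

**Lemma 2.3** (compare Chung [19]). *Let $a>q\ge0$ and $m\ge0$. If nonnegative numbers $s_n$ satisfy*

$$s_n\le\Big(1-\frac{a+o(1)}{n}\Big)s_{n-1}+\frac{m+o(1)}{n^{q+1}}, \tag{2.3}$$

*then $\limsup_n n^qs_n\le m/(a-q)$.*

*Proof.* The numbers $t_n=n^qs_n$ satisfy (2.3) with $(a,q)$ replaced by $(a-q,0)$. If $M>m/(a-q)$, then $(t_n-M)^+\le(1-\frac{a-q}{2n})(t_{n-1}-M)^+$ for large $n$. Thus $(t_n-M)^+\to0$. □

Given an orthonormal sequence $\{u_i\}_{i\ge1}$, let $\Pi_k$ be the orthogonal projection onto the closed span of $\{u_i:i\ge k\}$.

**Lemma 2.4.** *Let $H_0\subset H$ be a closed infinite-dimensional subspace. Suppose that a continuous mapping $T_{u_1,\dots,u_k}:H\to H$ is assigned to every finite orthonormal sequence in $H_0$. Fix a method for $K=H$ and positive numbers $\epsilon,\eta_1,\eta_2,\dots$. Then there is an orthonormal sequence $\{u_i\}\subset H_0$ with the following property. If the $k$th query is answered by $T_{u_1,\dots,u_k}z_k$ for each $k$, then, with probability at least $1-\epsilon$,*

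$$\|\Pi_kz_k\|\le\eta_k\quad\text{and}\quad\|\Pi_kx_{k-1}\|\le\eta_k,\qquad\forall k\ge1. \tag{2.4}$$

*Proof.* Fix an orthonormal sequence $\{f_j\}\subset H_0$, and suppose that $u_1,\dots,u_{i-1}$ have been selected from it. The random vectors $z_1,\dots,z_i$ and $x_0,\dots,x_{i-1}$ are then defined. By Bessel's inequality, their inner products with $f_j$ tend to zero for every seed, and hence in probability. We can therefore choose an unused $f_j$ as $u_i$ so that, with probability at least $1-2^{-i}\epsilon$,

$$|\langle z_k,u_i\rangle|\le2^{-i}\eta_k,\qquad|\langle x_{k-1},u_i\rangle|\le2^{-i}\eta_k,\qquad1\le k\le i.$$

These events hold for all $i$ with probability at least $1-\epsilon$. Summing squares over $i\ge k$ gives (2.4). □

The sequence $\{u_i\}$ depends on the method, but not on its seed.

## 3. Main Results

We begin with the mapping on which all the lower bounds rest. Let $b>0$, let $h_1,\dots,h_N\in\mathbb R$, and let $a_1,\dots,a_N\in H$ have Gram matrix

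$$G_{ij}=\langle a_i,a_j\rangle=1+b^2\delta_{ij}. \tag{3.1}$$

Put $v_i(x)=h_i-\langle a_i,x\rangle$ and $C_N=\{x:v_i(x)\le0,\ 1\le i\le N\}$. Define the matrix $M$ by

$$M_{ij}=\frac{1+b^2}{2}\quad(j\le i),\qquad M_{ij}=\frac{1-b^2}{2}\quad(j>i). \tag{3.2}$$

Then $M+M^{\mathsf T}=G$ is positive definite. By Lemma 2.2 on the nonnegative orthant, for each $x\in H$ there is a unique $p=p(x)\in\mathbb R^N$ with

$$p\ge0,\qquad Mp\ge v(x),\qquad p\cdot(Mp-v(x))=0. \tag{3.3}$$

We set

$$Q_Nx=x+\sum_{i=1}^Np_i(x)a_i. \tag{3.4}$$

For $k\le N$, the mapping $Q_k$ is defined in the same way from the first $k$ pairs $(a_i,h_i)$.

**Proposition 3.1.** *The following statements hold.*

(i) *$Q_N$ is nonexpansive and $F(Q_N)=C_N$.*

(ii) *$v_i(x)\le\frac{1+b^2}{2}\|x-Q_Nx\|$ for all $x\in H$ and $i\le N$.*

(iii) *If $b\le1$, then $Q_N(H)\subset C_N$.*

(iv) *If $v_i(x)\le v_k(x)$ for all $k<i\le N$, then $Q_Nx=Q_kx$.*

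*Proof.* (i) Let $q=p(x)-p(y)$ and $w=\sum_iq_ia_i$. From (3.3),

$$0\ge q\cdot\big(Mq-v(x)+v(y)\big)=\tfrac12\|w\|^2+\langle w,x-y\rangle.$$

Hence $\|Q_Nx-Q_Ny\|=\|x-y+w\|\le\|x-y\|$. Since the $a_i$ are linearly independent, $Q_Nx=x$ means $p(x)=0$, which is equivalent to $v(x)\le0$.

(ii) Let $\sigma=\sum_ip_i$. Then $\|x-Q_Nx\|^2=\sigma^2+b^2\sum_ip_i^2\ge\sigma^2$, while $v_i(x)\le(Mp)_i\le\frac{1+b^2}{2}\sigma$.

(iii) If $b\le1$, the entries of $M$ are nonnegative. Therefore

$$v(Q_Nx)=v(x)-Gp\le(M-G)p=-M^{\mathsf T}p\le0.$$

(iv) Take the solution of (3.3) of size $k$ and extend it by zeros. For $i>k$,

$$(Mp)_i=\frac{1+b^2}{2}\sum_{j\le k}p_j=(Mp)_k\ge v_k(x)\ge v_i(x).$$

The extended vector thus solves (3.3) of size $N$, and uniqueness gives the claim. □

For $b=1$, the system (3.3) is triangular. In that case $Q_N$ runs through the constraints in order and reflects the current point across the boundary of each violated one.

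We now let the number of constraints tend to infinity.

**Theorem 3.2.** *Let $\kappa>1/2$, $R>0$ and $\epsilon\in(0,1)$. For every method there is a nonexpansive mapping $T:H\to H$ with $\|x^*\|=R$ and*

$$d(x,F(T))\le\kappa\|x-Tx\|,\quad\forall x\in H, \tag{3.5}$$

*such that, with probability at least $1-\epsilon$,*

$$\|x_n-x^*\|\ge(1-\epsilon)R\sqrt{\frac{2\kappa-1}{n+2\kappa-1}},\quad\forall n\ge0. \tag{3.6}$$

*If $\kappa\le1$, then $T$ can be taken to be a retraction.*

*Proof.* Put $b^2=2\kappa-1$ and $\gamma_n=b/\sqrt{n+b^2}$. Choose $\tau\in(0,1/2)$ such that

$$1-2\tau\ge(1-\epsilon)\sqrt{1+b^2\tau^2/3}. \tag{3.7}$$

By a dilation, it suffices to treat $R=\sqrt{1+b^2\tau^2/3}$. Put $\mu_i=2^{-i}\tau$ and $h_i=1+b^2\mu_i$.

Let $e,e_1,e_2,\dots$ be an orthonormal basis of $\ell^2$, and let $a_i=e+be_i$. These vectors satisfy (3.1). Their closed span is $\ell^2$, since their averages tend to $e$. The Gram–Schmidt process therefore turns them into an orthonormal basis.

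Given any orthonormal sequence $\{u_i\}\subset H$, embed $\ell^2$ isometrically in $H$ by sending this basis to $\{u_i\}$, and keep the same names for the images. Then $a_1,\dots,a_k$, and hence $Q_k$, depend only on $u_1,\dots,u_k$.

For $i>k$, the vector $a_i-a_k$ has norm $\sqrt2\,b$ and is orthogonal to $a_1,\dots,a_{k-1}$. It thus lies in the range of $\Pi_k$, and

$$v_k(x)-v_i(x)\ge h_k-h_{k+1}-\sqrt2\,b\,\|\Pi_kx\|. \tag{3.8}$$

Let $\eta_k=\min\{(h_k-h_{k+1})/(\sqrt2\,b),\ \tau\gamma_{k-1}\}$. Proposition 3.1(iv) gives

$$\|\Pi_kx\|\le\eta_k\quad\Longrightarrow\quad Q_Nx=Q_kx\ \text{ for all }N\ge k. \tag{3.9}$$

In particular, $\{Q_Nx\}$ converges for every $x$ in the dense set $\bigcup_k\ker\Pi_k$. Since the $Q_N$ are nonexpansive, they converge pointwise on $H$ to a nonexpansive mapping $T$.

Let $C=\bigcap_NC_N$. Every point of $C$ is fixed by $T$. Passing to the limit in Proposition 3.1(ii) gives $v_i(x)\le\kappa\|x-Tx\|$ for all $i$. Since $\langle a_i,e\rangle=1$, it follows that

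$$x+\kappa\|x-Tx\|\,e\in C.$$

This proves both $F(T)=C$ and (3.5). If $\kappa\le1$, then $b\le1$, and Proposition 3.1(iii) shows that $T(H)\subset C$.

Next we identify $x^*$. Consider

$$y=e+b\sum_i\mu_ie_i=(1-\tau)e+\sum_i\mu_ia_i.$$

We have $\langle a_i,y\rangle=h_i$, $\langle e,y\rangle=1$ and $\|y\|=R$. Every $x\in C$ satisfies $\langle a_i,x\rangle\ge h_i$ and $\langle e,x\rangle=\lim_i\langle a_i,x\rangle\ge1$. Hence $\langle y,x-y\rangle\ge0$, and $y=x^*$ by Lemma 2.1.

The vector $f=e-b^{-1}\sum_{i\le n}e_i$ is orthogonal to $a_1,\dots,a_n$, so it lies in the range of $\Pi_{n+1}$. Moreover, $\|f\|=1/\gamma_n$ and $\langle f,x^*\rangle\ge1-\tau$. Therefore

$$\|\Pi_{n+1}x^*\|\ge(1-\tau)\gamma_n. \tag{3.10}$$

Finally, choose $\{u_i\}$ by Lemma 2.4, with $T_{u_1,\dots,u_k}=Q_k$. On the event (2.4), we have $Tz_k=Q_kz_k$ for all $k$ by (3.9). By induction, the run in that lemma is then the run of the method on $T$. Consequently, for all $n$,

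$$\|x_n-x^*\|\ge\|\Pi_{n+1}x^*\|-\eta_{n+1}\ge(1-2\tau)\gamma_n.$$

Together with (3.7), this proves (3.6). □

For retractions, the usual estimate for Halpern's iteration matches this bound at every $n$. We use the projected form of the iteration, which is attributed in [20] to Wang and Xu. For $c\ge1$, it reads

$$x_0=P_K0,\qquad x_n=P_K\Big[\frac{n}{n+c}\,Tx_{n-1}\Big],\quad n\ge1. \tag{3.11}$$

**Theorem 3.3.** *Let $\mathcal R(R)$ be the class of pairs $(K,T)$ in which $T:K\to K$ is a nonexpansive retraction with $\|x^*\|\le R$. Then*

$$\mathcal E_n(\mathcal R(R))=\frac{R}{\sqrt{n+1}},\quad\forall n\ge0, \tag{3.12}$$

*and (3.11) with $c=1$ attains this value.*

*Proof.* The lower bound follows from Theorem 3.2 with $\kappa=1$ and $\epsilon\to0$. For the upper bound, note that $\|x_0-x^*\|\le\|x^*\|$. Since $Tx_{n-1}\in F(T)$, we have $\langle x^*,Tx_{n-1}-x^*\rangle\ge0$, and so

$$(n+1)^2\|x_n-x^*\|^2\le\|n(Tx_{n-1}-x^*)-x^*\|^2\le n^2\|x_{n-1}-x^*\|^2+\|x^*\|^2.$$

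By induction, $\|x_n-x^*\|^2\le\|x^*\|^2/(n+1)$. □

To match the constant $2\kappa-1$ in general, we need the limit of the rescaled residual vector, and not just a bound on its norm. We obtain this limit by taking $c$ slightly larger than $1$.

**Theorem 3.4.** *Let $\omega(r)=\kappa r$. Suppose either that $\kappa\ge2$ and $\mathcal C=\mathcal P(1,\omega,R)$, or that $\kappa>1/2$ and $\mathcal C$ consists of the pairs in $\mathcal P(1,\omega,R)$ with $0\in K$. Then*

$$\lim_{n\to\infty}\sqrt n\,\mathcal E_n(\mathcal C)=R\sqrt{2\kappa-1}. \tag{3.13}$$

*More precisely, for each $c>1$ the iteration (3.11) satisfies*

$$\limsup_{n\to\infty}\ \sup_{\mathcal C}\ n\|x_n-x^*\|^2\le\frac{c^2}{2c-1}(2\kappa-1)R^2. \tag{3.14}$$

*Proof.* It suffices to prove (3.14), since (3.13) then follows from Theorem 3.2 on letting $c\to1^+$. If $x^*=0$, all iterates vanish. Otherwise, rescale so that $\|x^*\|=1$. All $O$ and $o$ terms below are uniform over the rescaled class, and Lemma 2.3 is always applied to suprema over this class.

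Let $S=TP_K$, $w_0=0$ and $w_n=\frac n{n+c}Sw_{n-1}$. Then $x_n=P_Kw_n$ and

$$(n+c)(w_n-x^*)=n(Sw_{n-1}-x^*)-cx^*. \tag{3.15}$$

By induction, $\|x_n-x^*\|\le\|w_n-x^*\|\le1$, so the error bound applies at $x_n$. Put

$$\Delta_n=w_{n+1}-w_n,\quad r_n=w_n-Sw_n,\quad g_n=x_n-Tx_n,\quad\xi_n=\langle x^*,x^*-Tx_n\rangle.$$

Squaring (3.15) gives

$$(n+c)^2\|w_n-x^*\|^2\le n^2\|w_{n-1}-x^*\|^2+2cn\,\xi_{n-1}+c^2. \tag{3.16}$$

Since $r_n-g_n=w_n-x_n$ and $Tx_n\in K$, Lemma 2.1 gives the first inequality below. The second follows from (2.2) and the error bound:

$$\|g_n\|^2\le\langle g_n,r_n\rangle,\qquad\xi_n\le\kappa\|g_n\|+\langle x^*,g_n\rangle. \tag{3.17}$$

Also, $r_n=-\Delta_n-\frac c{n+1}w_{n+1}$, and the inequality $\|Sw_n-Sw_{n-1}\|\le\|\Delta_{n-1}\|$ reads

$$\Big\|\frac{n+1+c}{n+1}\Delta_n-\frac{c}{n(n+1)}w_n\Big\|\le\|\Delta_{n-1}\|. \tag{3.18}$$

We first derive rough estimates. Since $\|w_n\|\le2$, the triangle inequality in (3.18) and Lemma 2.3, with $a=c$ and $q=1$, give $\|\Delta_n\|=O(1/n)$. Thus $\|g_n\|\le\|r_n\|=O(1/n)$. By (3.16), (3.17) and Lemma 2.3 with $a=2c$ and $q=1$, we get $\|w_n-x^*\|^2=O(1/n)$. In particular, $m_n:=\|w_n\|^2-1=o(1)$.

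Next we show that $n\|\Delta_n\|=o(1)$. Put $U_n=n(n+1+c)\|\Delta_n\|^2$. Square (3.18), discard the term containing $\|w_n\|^2$, and use $2\langle\Delta_n,w_n\rangle\le m_{n+1}-m_n$. For $n\ge2$ this yields

$$U_n\le\rho_nU_{n-1}+c(m_{n+1}-m_n),$$

where

$$\rho_n=\frac{n(n+1)^2}{(n-1)(n+c)(n+1+c)}=1-\frac{2c-2}{n}+O(n^{-2}).$$

Hence $Z_n=(U_n-cm_{n+1})^+$ satisfies

$$Z_n\le\rho_nZ_{n-1}+c\,|1-\rho_n|\,|m_n|.$$

Lemma 2.3 with $a=2c-2$ and $q=m=0$ gives $Z_n=o(1)$. Therefore $U_n=o(1)$, and

$$nr_n=-cx^*+o(1). \tag{3.19}$$

We claim that

$$n\xi_n\le c(\kappa-1)+o(1). \tag{3.20}$$

If $0\in K$, then $w_n\in K$ and $g_n=r_n$, so (3.20) follows from (3.17) and (3.19).

If $\kappa\ge2$, put $\sigma_n=n\|g_n\|/c\le1+o(1)$. The first inequality in (3.17), together with (3.19), gives $n\langle x^*,g_n\rangle\le-c\sigma_n^2+o(1)$. Thus $n\xi_n\le c(\kappa\sigma_n-\sigma_n^2)+o(1)$. The function $\kappa\sigma-\sigma^2$ is increasing on $[0,1]$, which proves (3.20) in this case too.

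Substituting (3.20) in (3.16), we obtain

$$(n+c)^2\|w_n-x^*\|^2\le n^2\|w_{n-1}-x^*\|^2+c^2(2\kappa-1)+o(1).$$

Lemma 2.3 with $a=2c$ and $q=1$ now gives (3.14). □

We turn to Lipschitz pseudocontractive mappings and general moduli. The mapping $B=(I-T)/(L+1)$ is monotone and $1$-Lipschitz. For $\alpha>0$, define $W_\alpha:K\to K$ by

$$\bar x=P_K\Big[\frac{x-Bx}{1+\alpha}\Big],\qquad W_\alpha x=P_K\Big[\frac{x-B\bar x}{1+\alpha}\Big]. \tag{3.21}$$

One application of $W_\alpha$ costs two evaluations of $T$. The next lemma collects the standard regularization and extragradient estimates in the form we need.

**Lemma 3.5.** *Let $(K,T)\in\mathcal P(L,\omega,R)$ and $\alpha>0$. There is $y_\alpha\in K$ such that*

$$\|y_\alpha-x^*\|^2\le R\,\omega\big((L+1)\alpha R\big) \tag{3.22}$$

*and*

$$(1+\alpha)\|W_\alpha x-y_\alpha\|^2\le\|x-y_\alpha\|^2,\quad\forall x\in K. \tag{3.23}$$

*Proof.* By Lemma 2.2, there is $y=y_\alpha\in K$ with

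$$\langle By+\alpha y,z-y\rangle\ge0,\quad\forall z\in K. \tag{3.24}$$

Take $z=x^*$. Since $\langle By,y-x^*\rangle\ge0$, we get $\langle y,x^*-y\rangle\ge0$. Hence $\|y\|\le R$ and $\|y-x^*\|^2\le\langle x^*,x^*-y\rangle$, so also $\|y-x^*\|\le R$. Taking $z=Ty$ gives $\|By\|\le\alpha\|y\|\le\alpha R$. Now (2.2) and (1.3) imply (3.22).

Write $x'=W_\alpha x$. By Lemma 2.1 and (3.24), the three numbers

$$\langle(1+\alpha)\bar x-x+Bx,\,x'-\bar x\rangle,\quad\langle(1+\alpha)x'-x+B\bar x,\,y-x'\rangle,\quad\langle By+\alpha y,\,\bar x-y\rangle$$

are nonnegative. Twice their sum equals

$$\begin{aligned}
&\|x-y\|^2-(1+\alpha)\|x'-y\|^2-\alpha\|x'-\bar x\|^2-\alpha\|\bar x-y\|^2-2\langle B\bar x-By,\bar x-y\rangle\\
&\qquad-\big[\|x-\bar x\|^2+\|x'-\bar x\|^2-2\langle Bx-B\bar x,x'-\bar x\rangle\big].
\end{aligned}$$

The bracket is nonnegative because $B$ is $1$-Lipschitz. Monotonicity of $B$ then gives (3.23). □

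Consider the explicit scheme

$$x^{(-1)}=P_K0,\qquad x^{(j)}=\big(W_{2^{-j}}\big)^{2^{j+2}}x^{(j-1)},\quad j\ge0. \tag{3.25}$$

Its estimate after $n$ evaluations is the last $x^{(j)}$ that has been completed. The scheme uses $L$, but neither $\omega$ nor $R$.

**Theorem 3.6.** *Let $L\ge1$ and $R>0$, and let $\omega$ be a modulus such that*

$$\omega\big((L+1)R/4\big)\ge R. \tag{3.26}$$

*Put $\Psi_n=\min\{R,\sqrt{R\,\omega(LR/n)}\}$. Then*

$$\tfrac17\Psi_n\le\mathcal E_n\big(\mathcal P(L,\omega,R)\big)\le16\,\Psi_n,\quad\forall n\ge1. \tag{3.27}$$

*The error of (3.25) after $n$ evaluations is at most $16\sqrt{R\,\omega(LR/n)}$.*

*Proof.* We first prove the upper bound. Let $\beta_j^2=R\,\omega(2^{-j}(L+1)R)$. Then $\beta_{j-1}\le\sqrt2\,\beta_j$. We claim that $\|x^{(j)}-x^*\|\le2\beta_j$ for all $j\ge-1$. For $j=-1$, this follows from (3.26) and $\|P_K0-x^*\|\le R$.

Let $j\ge0$ and $\alpha=2^{-j}$. Since $(1+\alpha)^{4/\alpha}\ge16$, inequality (3.23) gives

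$$\|x^{(j)}-y_\alpha\|\le\tfrac14\|x^{(j-1)}-y_\alpha\|. \tag{3.28}$$

By (3.22) and the induction hypothesis,

$$\|x^{(j)}-x^*\|\le\beta_j+\tfrac14(2\sqrt2+1)\beta_j\le2\beta_j.$$

Computing $x^{(j)}$ takes $8(2^{j+1}-1)$ evaluations in total. If it is the last point completed after $n$ evaluations, then $n<32\cdot2^j$. Its squared error is therefore at most

$$4R\,\omega(64LR/n)\le256R\,\omega(LR/n).$$

Since the estimate $P_K0$ has error at most $R$, the upper bound in (3.27) follows.

For the lower bound, rescale so that $R=1$. Put $\ell=(L+1)/2$ and $\bar\omega(r)=\min\{1,\omega(\ell r)\}$. This is a modulus, and (3.26) gives $\bar\omega(r)\ge\min\{1,2r\}$. Set

$$N=4n,\qquad r_0=\frac1{2n},\qquad\rho=\frac{\bar\omega(r_0)}{r_0}\in[2,2n],\qquad b^2=\rho-1. \tag{3.29}$$

Fix a unit vector $u_0$. For an orthonormal sequence $\{u_i\}\subset u_0^\perp$, let $a_i=u_0+bu_i$ and $h_i=1-i\tau$ for $1\le i\le N$. The number $\tau\in(0,\rho/N^2]$ will be chosen below. For $k\le N$, define

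$$D_k=\Big\{x:\ \langle u_0,x\rangle\ge1-\frac{b^2}{N},\quad\langle a_i,x\rangle\ge1-\frac\rho N\ \ (1\le i\le k)\Big\},$$

$$S_k=\tfrac12\big(Q_k+2P_{D_k}-I\big),\qquad T_k=I-\ell(I-S_k). \tag{3.30}$$

Both $Q_k$ and $2P_{D_k}-I$ are nonexpansive, and hence so is $S_k$. Thus $T_k$ is pseudocontractive, with Lipschitz constant at most $(\ell-1)+\ell=L$. Our mapping is $T=T_N$. The projection term enlarges the residual far from the fixed point set without disclosing new directions.

*The error bound.* Let $r=\|S_Nx-x\|$. We have

$$S_Nx-x=\tfrac12(Q_Nx-x)+(P_{D_N}x-x).$$

By (3.4) and the optimality conditions for projection onto a polyhedron, both summands are nonnegative combinations of $u_0,\dots,u_N$. Their inner product is therefore nonnegative, and

$$\|Q_Nx-x\|\le2r,\qquad d(x,D_N)\le r. \tag{3.31}$$

It follows that $F(T)=C_N\cap D_N$.

By Proposition 3.1(ii) and (3.31), each constraint of $C_N$ is violated at $x$ by at most $\rho r$. The first constraint of $D_N$ is violated by at most $r$. The remaining constraints of $D_N$ follow from those of $C_N$, because $h_i\ge1-\rho/N$. Hence $x+\rho r\,u_0\in F(T)$. Also, $P_{D_N}x+(\rho/N)u_0\in F(T)$. Since $\rho/N=\bar\omega(r_0)/2$, we obtain

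$$d(x,F(T))\le\min\big\{\rho r,\ r+\tfrac12\bar\omega(r_0)\big\}. \tag{3.32}$$

There are three cases.

- If $r\le r_0$, the first expression is at most $\bar\omega(r)$ by concavity.
- If $r_0\le r\le1/2$, the second expression is at most $\bar\omega(r)$, since $r\le\bar\omega(r)/2$.
- If $r>1/2$ and $\|x-x^*\|\le1$, then $d(x,F(T))\le1=\bar\omega(r)$.

As $\bar\omega(r)\le\omega(\|x-Tx\|)$, the required error bound holds.

*The minimum-norm fixed point.* Let $\mu=G^{-1}h$ and $y=\sum_i\mu_ia_i$, so that $\langle a_i,y\rangle=h_i$. At $\tau=0$ we have $\mu_i=1/(N+b^2)>0$ and $\|y\|^2=N/(N+b^2)<1$, and $y$ satisfies all constraints of $D_N$ strictly. Moreover, $N+b^2\le6n$ and $b^2\ge\rho/2=n\bar\omega(r_0)$, so

$$\|\Pi_{n+1}y\|^2=\frac{(N-n)b^2}{(N+b^2)^2}\ge\frac{\bar\omega(r_0)}{12}\ge\frac{\Psi_n^2}{48}. \tag{3.33}$$

The coordinates of $y$ depend continuously on $\tau$ and do not depend on the choice of $\{u_i\}$. We can therefore fix $\tau>0$ so small that

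$$\mu>0,\qquad y\in D_N,\qquad\|y\|<1,\qquad\|\Pi_{n+1}y\|>\Psi_n/7.$$

Lemma 2.1 gives $y=P_{C_N}0$, and hence $y=x^*$. In particular, $(H,T)\in\mathcal P(L,\omega,1)$.

*The run of a method.* Choose $\eta>0$ with

$$\eta\le\min\Big\{\frac{\tau}{\sqrt2\,b},\ \frac1{bN},\ \|\Pi_{n+1}x^*\|-\frac{\Psi_n}7\Big\}.$$

Suppose that $k\le N$ and $\|\Pi_kx\|\le\eta$. Inequality (3.8) holds here because $a_i-a_k=b(u_i-u_k)$, so $Q_Nx=Q_kx$.

The point $z=P_{D_k}x$ differs from $x$ by a combination of $u_0,\dots,u_k$. Thus, for $k<i\le N$,

$$\langle a_i,z\rangle\ge1-\frac{b^2}N-b\eta\ge1-\frac\rho N.$$

Hence $z\in D_N\subset D_k$, which gives $P_{D_N}x=z$. We conclude that $Tx=T_kx$.

Apply Lemma 2.4 with $H_0=u_0^\perp$, $\eta_k=\eta$ and $T_{u_1,\dots,u_k}=T_{\min\{k,N\}}$. With probability at least $1-\epsilon$, the resulting run is the run on $T$, and

$$\|x_n-x^*\|\ge\|\Pi_{n+1}x^*\|-\eta\ge\Psi_n/7.$$

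Taking expectations and letting $\epsilon\to0$ proves the lower bound. □

*Remark 3.7.* Some condition like (3.26) is necessary. Take $K=H$, $L=1$ and $\omega(r)=r/2$. Then $\|T0\|\ge2\|x^*\|$ and $\|T0-x^*\|\le\|x^*\|$. These inequalities force $x^*=\frac12T0$, so one evaluation suffices.

**Corollary 3.8.** *Let $\omega(r)=\kappa r^\gamma$ with $0<\gamma\le1$, and assume (3.26). Then, up to absolute constants,*

$$\mathcal E_n\big(\mathcal P(L,\omega,R)\big)\asymp\min\Big\{R,\ \sqrt{\kappa R}\,\Big(\frac{LR}{n}\Big)^{\gamma/2}\Big\},\quad n\ge1. \tag{3.34}$$

## 4. Applications

Our first application gives the exact cost of computing a metric projection from an arbitrary nonexpansive retraction onto the same set.

**Theorem 4.1.** *Let $u\in H$ and $\varepsilon\in(0,1)$. Suppose that an unknown nonempty closed convex set $C$ is accessible only through a nonexpansive retraction of $H$ onto $C$. The least $n$ for which some method guarantees*

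$$\mathbb E\|x_n-P_Cu\|\le\varepsilon\,d(u,C) \tag{4.1}$$

*for all such sets and retractions is $\lceil\varepsilon^{-2}\rceil-1$.*

*Proof.* Translate $u$ to the origin. By Theorem 3.3 and its proof, (4.1) can be guaranteed exactly when $1/\sqrt{n+1}\le\varepsilon$. □

The second application concerns minimum-norm solutions of monotone equations.

**Theorem 4.2.** *Let $\Lambda,\kappa>0$ with $\Lambda\kappa\ge2$, and let $\varepsilon\in(0,1)$. Consider the $\Lambda$-Lipschitz monotone mappings $A:H\to H$ that have a zero and satisfy $d(x,A^{-1}0)\le\kappa\|Ax\|$ for all $x$. Let $n_\varepsilon$ be the least number of evaluations of $A$ with which some method finds the minimum-norm zero $x^*$ of every such mapping, with expected error at most $\varepsilon\|x^*\|$. Then*

$$(\Lambda\kappa-1)(\varepsilon^{-2}-1)\le n_\varepsilon\le\lceil512\,\Lambda\kappa\,\varepsilon^{-2}\rceil. \tag{4.2}$$

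*Proof.* For the lower bound, take $T$ from Theorem 3.2 with $\Lambda\kappa/2$ in place of $\kappa$, and put $A=\frac\Lambda2(I-T)$. This mapping is admissible, and evaluating it is equivalent to evaluating $T$. Hence a successful method must satisfy $\varepsilon^2\ge(\Lambda\kappa-1)/(n+\Lambda\kappa-1)$.

For the upper bound, put $T=I-A/\Lambda$ and use (3.25). If $x^*=0$, all iterates vanish. Otherwise, apply Theorem 3.6 with $L=2$, $\omega(r)=\Lambda\kappa r$ and $R=\|x^*\|$. □

*Remark 4.3.* The lower bounds do not extend to gradient mappings, such as the least-squares mapping in [1, Section 4]. Suppose that $K=H$ and $B=\nabla\varphi$ with $\varphi$ convex. Then $y_\alpha$ minimizes $\varphi+\frac\alpha2\|\cdot\|^2$. Started at $x$, the accelerated method of [21] has objective gap at most $2\|x-y_\alpha\|^2/(k+1)^2$ after $k$ steps. By strong convexity, it achieves (3.28) in $\lceil8/\sqrt\alpha\rceil$ evaluations. The proof of Theorem 3.6 then gives error $O(\sqrt{R\,\omega(LR/n^2)})$; compare the penalty methods in [14]. Under a linear error bound, gradient mappings thus admit the rate $1/n$, while the optimal rate for general nonexpansive mappings is $1/\sqrt n$.

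*Remark 4.4.* Theorem 3.6 determines how far Theorem ZSA can be strengthened under an error bound satisfying (3.26). No choice of parameters in (1.2), and no other method, improves on the worst-case order attained by (3.25). Theorems 3.3 and 3.4 are counterparts of Theorem LPR for the distance to $x^*$. We have not determined the sharp constant for $L>1$, for nonlinear moduli, or for $\kappa<2$ when $0\notin K$. The lower bounds use the infinite dimension of $H$ and make no assertion about spaces of fixed finite dimension.
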